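# Hiding Deformations from Composite Diffusion Operators: A Sharp Cubic Bound on Surfaces and Unbounded Order in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The anti-symmetric composite diffusion operator $A_\epsilon$ of Shnitzer, Ben-Chen, Guibas, Talmon and Wu is designed to reveal the differences between two diffeomorphic manifolds. Its limit is known to vanish where the manifolds agree. We ask how large the operator must be when they do not. We consider the continuous operator on smooth closed connected manifolds, with Gaussian kernels in the geodesic distances and a fixed ratio between the two kernel scales. Its norm is either comparable to an odd power of $\epsilon$ or smaller than every power. On surfaces, we prove that $\|A_\epsilon\|\ge c\epsilon^3$ outside three explicit families, on which it is exponentially small. The exponent is attained by a sphere and an arbitrarily thin convex surface, sampled with a suitable density. In dimension $3m+3$, we construct uniformly sampled manifolds which differ at every point and satisfy $\|A_\epsilon\|\asymp\epsilon^{4m+5}$. The finite exponents are therefore unbounded, although they are bounded in each dimension.

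## 1. Introduction

When two sensors observe one phenomenon, the discrepancy between them is often as informative as their common content. A method for extracting this discrepancy needs two guarantees. It should be silent when the two views agree, and it should respond with a known strength when they do not. Without the second guarantee, a weak response cannot be interpreted.

Several methods compare two views through their diffusion operators [5]. Alternating diffusion [13, 18] multiplies the operators in order to recover the common geometry. In [16], the product of a backward and a forward operator is split into a symmetric and an anti-symmetric part, and the leading eigenvectors of the anti-symmetric part represent the differences. Later constructions use the Riemannian geometry of positive definite matrices [17] or graph filters [19]. Their guarantees concern other operators, and assume shared or nearly shared eigenvectors [17] or a product model [19].

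For the anti-symmetric operator $A_\epsilon$, the first guarantee is [16, Proposition 3.5]: the limit of $A_\epsilon/\epsilon^2$ annihilates functions supported in the interior of the region where the manifolds agree. It is pointed out there that the behavior on the remaining region is not controlled, and that the limit vanishes altogether when both densities are uniform. We are not aware of a published lower bound for this operator.

In this paper, we determine how strong the second guarantee can be, for the continuous operator with geodesic Gaussian kernels on smooth closed connected manifolds. On surfaces the answer is complete. Apart from three explicit families, $\|A_\epsilon\|$ is comparable to $\epsilon$ or to $\epsilon^3$, and both rates occur (Propositions 4.1 and 4.3). This bound fails in dimension three, and no other exponent can replace it in all dimensions, even if pairs with faster than polynomial decay are excluded. We construct a deformation in dimension $3m+3$ which stretches one direction at every point by a prescribed factor, and whose norm has exact order $\epsilon^{4m+5}$ (Proposition 5.1).

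## 2. Problem formulation

Let $\phi:\mathcal M^{(1)}\to\mathcal M^{(2)}$ be a diffeomorphism between closed connected Riemannian manifolds of dimension $d$, with metrics $g^{(1)}$ and $g^{(2)}$. Points of $\mathcal M^{(1)}$ are drawn from a measure $\nu$ with a positive density. All objects are smooth. The kernel scales are $\epsilon_1=\epsilon$ and $\epsilon_2=\alpha\epsilon$, with $\alpha>0$ fixed. We work on $\mathcal M=\mathcal M^{(1)}$ and set

$$g_1=g^{(1)},\qquad g_2=\alpha^{-2}\phi^*g^{(2)},\qquad u_\ell=\log\frac{d\nu}{dV_{g_\ell}},\quad \ell=1,2 .$$

The common structure of [16] is then $\Omega_\alpha=\{x: g_1|_x=g_2|_x\}$. We call $\phi$ *affine* if $g_2$ is parallel with respect to $g_1$.

Let $d_\ell$ be the geodesic distance of $g_\ell$, and let

$$k_\ell(x,y)=e^{-d_\ell(x,y)^2/\epsilon^2},\qquad D_\ell(x)=\int k_\ell(x,y)\,d\nu(y).$$

Write $(k*k')(x,y)=\int k(x,z)k'(z,y)\,d\nu(z)$. The operators $G_\epsilon$ and $A_\epsilon$ of [16] act on $L^2(\nu)$ with the kernels

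$$G_\epsilon(x,y)=\frac{(k_2*k_1)(x,y)}{D_2(x)D_1(y)},\qquad A_\epsilon(x,y)=\frac{G_\epsilon(x,y)-G_\epsilon(y,x)}2. \tag{2.1}$$

Our goal is to bound the operator norm $\|A_\epsilon\|$, which is the modulus of the leading eigenvalue, from below. All estimates are for sufficiently small $\epsilon$. Constants may depend on the data $(g_1,g_2,\nu)$, and $a\asymp b$ means that $a/b$ stays between two positive constants.

*Remark 2.1.* The limit operator of [16] cannot answer this question. Up to a constant factor, it is

$$f\mapsto Xf+\tfrac12 f\operatorname{div}_\nu X,\qquad X=\nabla^{g_1}u_1-\nabla^{g_2}u_2 .$$

When the first density is uniform, it has no smooth eigenfunction with a nonzero eigenvalue. Indeed, its eigenvalues are imaginary, so an eigenfunction satisfies $\operatorname{div}_\nu(|f|^2X)=0$. Integrating against $u_2$ gives $\int|f|^2|X|_{g_2}^2\,d\nu=0$. Hence $X$ vanishes on the open set $\{f\ne0\}$, and the eigenvalue is zero.

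## 3. The order of the difference operator

In Subsection 3.1 we attach an integer to the data, which measures how well the deformation is hidden. In Subsection 3.2 we give the geometric conditions that govern its first values, and in Subsection 3.3 a condition under which it is infinite.

### 3.1. Possible rates of decay

**Proposition 3.1.** *Either $\|A_\epsilon\|\asymp\epsilon^n$ for an odd integer $n\ge1$, or $\|A_\epsilon\|=O(\epsilon^i)$ for every $i$. In each dimension $d$, only finitely many integers $n$ occur.*

The proof appears in Appendix A. We call $n$ the *order* of the data, and set $n=\infty$ in the second case. Let $N(d)$ be the largest finite order in dimension $d$. Then $\|A_\epsilon\|\ge c\epsilon^{N(d)}$ is the best lower bound which holds for all data of finite order in that dimension.

The value $n=1$ is consistent with the estimate $A_\epsilon f=O(\epsilon^2)$ of [16]. That estimate concerns a fixed function, whereas the norm also sees functions that vary on the scale $\epsilon$.

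### 3.2. The first two obstructions

For $\xi\in T^*\mathcal M$, let

$$E_\ell(\xi)=|\xi|_{g_\ell}^2,\qquad R_\ell(\xi)=\operatorname{Ric}_{g_\ell}(g_\ell^{-1}\xi,g_\ell^{-1}\xi).$$

Let $V_\ell$ be the Hamiltonian vector field of $E_\ell/2$, which generates the geodesic flow of $g_\ell$. Functions on $\mathcal M$ are also regarded as functions on $T^*\mathcal M$.

**Proposition 3.2.** *We have $n\ge3$ if and only if*

$$V_1E_2=0\qquad\text{and}\qquad V_1u_1=V_2u_2. \tag{3.1}$$

*If $n\ge5$, then in addition*

$$(V_1^2-V_2^2)V_1u_1+V_1R_2-V_2R_1=0. \tag{3.2}$$

The proof appears in Appendix B. The second condition in (3.1) says that $X=0$, that is, that the limit operator vanishes. The first says that the two geodesic flows commute, and it does not appear in the limit operator. It already settles the case of a localized deformation, such as the bump in [16, Section 5].

**Corollary 3.3.** *If $\Omega_\alpha$ has an interior point and $\Omega_\alpha\ne\mathcal M$, then $\|A_\epsilon\|\asymp\epsilon$.*

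*Proof.* Otherwise $E_2-E_1$ is constant along the $g_1$-geodesics. At any point $x$, the covectors whose geodesics reach the interior of $\Omega_\alpha$ form a nonempty open set. The quadratic form $E_2-E_1$ vanishes on this set, and hence on $T_x^*\mathcal M$. Thus $\Omega_\alpha=\mathcal M$. ∎

### 3.3. Invisible deformations

Adapting a notion of Selberg [15], we call data on a complete manifold *weakly symmetric* if any two points are interchanged by a diffeomorphism which preserves $g_1$, $g_2$ and $\nu$. Here $\nu$ may be infinite. Such spaces are homogeneous, so the integrals in (2.1) converge.

**Proposition 3.4.** *Suppose that near $x_0$ the data are isomorphic to an open part of a product $\mathcal N'\times\mathcal N''$, where $g_1=g_2$ on $\mathcal N'$ and $\mathcal N''$ is weakly symmetric. Then $A_\epsilon(x,y)=O(e^{-c/\epsilon^2})$ for $x,y$ near $x_0$. If this holds at every point, then $\|A_\epsilon\|=O(e^{-c/\epsilon^2})$.*

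*Proof.* The kernel $G_\epsilon$ of a product is the product of the kernels of the factors. On $\mathcal N'$ it is symmetric by (2.1). On $\mathcal N''$ it is invariant under a map which interchanges $x$ and $y$, so it is symmetric as well. For $x,y$ near $x_0$, the data outside a fixed neighborhood of $x_0$ contribute exponentially little to (2.1). The last claim follows by compactness, since $G_\epsilon$ is exponentially small away from the diagonal. ∎

## 4. Non-isometric surfaces

In this section $d=2$. Let $\kappa_1,\kappa_2>0$ be the eigenvalues of $g_2^{-1}g_1$, so that the principal stretches of $\phi$ are $\alpha/\sqrt{\kappa_i}$.

### 4.1. The lower bound

**Proposition 4.1.** *In each of the following cases, $\|A_\epsilon\|=O(e^{-c/\epsilon^2})$:*

1. *$g_2=g_1$;*
2. *$g_2$ is a constant multiple of $g_1$, the curvature is constant, and the density is uniform;*
3. *$g_1$ is flat, $\phi$ is affine, and the density is constant along each eigendirection with $\kappa_i\neq1$.*

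*In every other case, $\|A_\epsilon\|\ge c\epsilon^3$. More precisely, $\|A_\epsilon\|\asymp\epsilon^3$ if (3.1) holds, and $\|A_\epsilon\|\asymp\epsilon$ if it does not.*

**Corollary 4.2.** *On a surface, $\|A_\epsilon\|\asymp\epsilon$ whenever $\emptyset\ne\Omega_\alpha\ne\mathcal M$. If $\phi$ is not affine, then $\|A_\epsilon\|\asymp\epsilon$ for all but at most one value of $\alpha$, and for every $\alpha$ if the first density is uniform.*

Both statements are proved in Appendix C. In particular, a non-affine area preserving map between uniformly sampled surfaces is detected at the largest possible rate, although its limit operator is zero.

### 4.2. An example attaining the bound

Let $\mathcal M^{(1)}$ be the unit sphere, with $g^{(1)}=dr^2+\sin^2r\,d\theta^2$. For $c>0$, let $\mathcal M^{(2)}$ be the sphere with the metric

$$g^{(2)}=dr^2+h(r)^2d\theta^2,\qquad h(r)=\frac{\sin r}{\sqrt{1+c\sin^2r}},$$

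and let $\phi$ be the identity. This is a Cheeger deformation of the round metric [4]. Since $|h'|\le1$ and $h''/h<0$, it is the metric of a convex surface of revolution in $\mathbb R^3$. The meridians keep their length, and the equator shrinks by the arbitrary factor $\sqrt{1+c}$.

**Proposition 4.3.** *Let $\alpha\ne1$, and let the density on the round sphere be proportional to*

$$(1+c\sin^2r)^{\alpha^2/(2-2\alpha^2)}.$$

*Then $\Omega_\alpha=\emptyset$ and $\|A_\epsilon\|\asymp\epsilon^3$. Consequently, $N(2)=3$.*

*Proof.* Put $t=1+c\sin^2r$ and let $p_\theta$ be the angular momentum. Then $E_2=\alpha^2(E_1+cp_\theta^2)$, which is smooth at the poles and satisfies $V_1E_2=0$. Up to additive constants,

$$u_1=\frac{\alpha^2\log t}{2-2\alpha^2},\qquad u_2=u_1+\frac12\log t=\frac{\log t}{2-2\alpha^2}.$$

On functions of $r$ we have $V_2=\alpha^2V_1$, so (3.1) holds. The eigenvalues are $\alpha^2\ne1$ and the nonconstant function $\alpha^2t$. Hence $\Omega_\alpha=\emptyset$, and none of the three cases of Proposition 4.1 applies. ∎

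## 5. Deformations of arbitrarily high order

We now show that the surface bound has no analogue which is independent of the dimension. The idea is to place a curvature variation at one end of a chain of circle bundles and the deformation at the other. Neither produces a response on its own, and we will see that their interaction must cross every link of the chain twice.

### 5.1. Model

Fix $m\ge0$. Let $B_0$ be a closed connected oriented surface with nonconstant Gaussian curvature, and let $B_1,\dots,B_m$ be flat two-dimensional tori. All have area one. Denote their area forms by $\omega_0,\dots,\omega_m$ and set $\omega_{m+1}=0$.

These forms have integral periods. Hence there is a principal $(\mathbb R/\mathbb Z)^{m+1}$-bundle $\mathcal M\to B_0\times\dots\times B_m$ with connection forms $\tau_0,\dots,\tau_m$ such that $d\tau_i=\omega_i+\omega_{i+1}$ [8]. For $T>0$, $T\ne1$, define

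$$g_1=\sum_{j=0}^m g_{B_j}+\sum_{i=0}^m\tau_i^2,\qquad g_2=g_1+(T-1)\tau_m^2. \tag{5.1}$$

We take $\alpha=1$, let $\phi$ be the identity, and let $\nu$ be the normalized volume, which is the same for both metrics. At every point, $\phi$ stretches one direction by $\sqrt T$ and is an isometry on its orthogonal complement. Thus it is nowhere a similarity.

### 5.2. The exact order

**Proposition 5.1.** *The data (5.1), of dimension $3m+3$, satisfy*

$$\|A_\epsilon\|\asymp\epsilon^{4m+5}.$$

The lower bound is proved in Appendix D and the upper bound in Appendix E. Taking the product with an undeformed circle does not change $\|A_\epsilon\|$. Together with Proposition 3.1, this gives the following.

**Corollary 5.2.** *For $d\ge3$, we have $4\lfloor d/3\rfloor+1\le N(d)<\infty$.*

The class of infinite order is also larger than on surfaces. On $SU(2)$ with Haar measure, let $g_1$ be round and let $g_2$ be any left-invariant metric. Then $k_1$ is convolution with a class function, so it commutes with $k_2$, and $A_\epsilon=0$.

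## 6. Other related operators

Commuting averaging operators have a long history for a single metric. Spaces whose spherical means commute were introduced in [14], and their relation to the D'Atri and Ledger conditions is studied in [10, 11]. When $g_2\neq g_1$ is a constant multiple of $g_1$ and the density is uniform, (3.2) reduces to the first odd Ledger condition $V_1R_1=0$ of that theory.

For two metrics, commuting Laplacians were proposed as a tool for multimodal data in [3]. They arise from rescaling totally geodesic fibers [1], and recent examples on $S^7$ appear in [6]. The Laplacians of (5.1) commute exactly, so the response in Proposition 5.1 comes entirely from the difference between the Gaussian kernel and the heat kernel. High frequencies of a single diffusion operator are analyzed by semiclassical methods in [12].

The alternative $\hat A_\epsilon=(P_1-P_2)(P_1-P_2)^*$, where $P_\ell$ has kernel $k_\ell(x,y)/D_\ell(x)$, is set aside in [16] because it is of order $\epsilon^4$ on smooth functions. In norm, the comparison is reversed. Near a point where $g_1\ne g_2$, the rescaled kernel of $P_1-P_2$ tends to a nonzero difference of two Gaussians. The test functions of Appendix A then give $\|\hat A_\epsilon\|\ge c$, in particular in all the examples above.

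In practice, geodesic distances are often replaced by the Euclidean distances of isometric embeddings. This changes $d_\ell^2$ by $O(d_\ell^4)$, which affects neither the norm estimate nor the coefficient $\lambda_1$ in Appendix A. Hence the criterion (3.1) persists, and the example of Proposition 4.3 still has norm $O(\epsilon^3)$. We do not claim the cubic lower bound for such kernels. We also do not treat the fluctuations caused by finite sampling, and the exact value of $N(d)$ for $d\ge3$ remains open.

## Appendix A. Proof of Proposition 3.1

**Expansion of the kernel.** For $(x,y)$ near the diagonal, the function $z\mapsto d_2(x,z)^2+d_1(z,y)^2$ has a unique minimum point $z(x,y)$, which is nondegenerate and depends smoothly on $(x,y)$. Denote the minimum value by $\Phi(x,y)$. Laplace's method [7, Section 7.7], applied to the three integrals in (2.1), gives

$$\log G_\epsilon(x,y)\sim-d\log\epsilon-\epsilon^{-2}\Phi(x,y)+\sum_{j\ge0}\epsilon^{2j}\gamma_j(x,y),$$

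uniformly near the diagonal, with smooth $\gamma_j$. Therefore

$$\Lambda_\epsilon(x,y):=\log\frac{G_\epsilon(x,y)}{G_\epsilon(y,x)}\sim\sum_{j\ge-1}\epsilon^{2j}\beta_j(x,y), \tag{A.1}$$

where each $\beta_j$ is smooth and anti-symmetric, and $\beta_{-1}(x,y)=\Phi(y,x)-\Phi(x,y)$.

Let $\operatorname{ord}\beta$ be the order to which $\beta$ vanishes along the whole diagonal. For anti-symmetric $\beta$, the first nonzero Taylor term in $y-x$ is odd, so $\operatorname{ord}\beta$ is odd or infinite. Since $\Phi=O(|y-x|^2)$, we have $\operatorname{ord}\beta_{-1}\ge3$. Hence

$$n:=\min_{j\ge-1}\,(2j+\operatorname{ord}\beta_j) \tag{A.2}$$

is a positive odd integer or $\infty$. In a chart,

$$\Lambda_\epsilon(x,x+\epsilon v)\sim\sum_{i\ge1}\epsilon^i\lambda_i(x,v),$$

where $\lambda_i$ is the sum over $j$ of the Taylor terms of $\beta_j$ of degree $i-2j$. These terms have different degrees in $v$ and cannot cancel. So $n$ is the first index for which $\lambda_n$ does not vanish identically.

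**The norm.** Put $\delta=d_1(x,y)/\epsilon$. By the triangle inequality, $G_\epsilon\le C\epsilon^{-d}e^{-c\delta^2}$ everywhere. Suppose $n<\infty$. By (A.1), $|\Lambda_\epsilon|\le C\epsilon^n(1+\delta)^{n+2}$ near the diagonal. Since $|a-b|\le\max(a,b)\,|\log(a/b)|$ for $a,b>0$, we obtain, with a smaller $c$,

$$|A_\epsilon(x,y)|\le C\epsilon^{n-d}e^{-c\delta^2}\quad\text{on }\mathcal M\times\mathcal M .$$

Schur's test gives $\|A_\epsilon\|\le C\epsilon^n$. If $n=\infty$, the same argument applies with every exponent.

For the lower bound, choose $(x_0,v_0)$ with $\lambda_n(x_0,v_0)\ne0$. For a small fixed $r>0$, let $x$ and $y$ lie in the coordinate balls of radius $r\epsilon$ about $x_0$ and $x_0+\epsilon v_0$. There $G_\epsilon\asymp\epsilon^{-d}$, so $A_\epsilon(x,y)$ has constant sign and modulus at least $c\epsilon^{n-d}$. Testing on the indicators of the two balls gives $\|A_\epsilon\|\ge c\epsilon^n$.

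**The coefficients.** Write $d\nu=e^\psi dx$ in the chart. We use the following property.

> **(P)** $\lambda_i(x,v)$ is a universal polynomial in $v$, in the entries at $x$ of $g_1$, $g_2$, $g_1^{-1}$, $g_2^{-1}$ and $(g_1+g_2)^{-1}$, and in the derivatives at $x$ of $g_1$, $g_2$ and $\psi$. Each monomial contains $i$ derivatives in total.

To see this, note that $\epsilon^{-2}d_\ell(x+\epsilon v,x+\epsilon v')^2$ is the squared distance from $v$ to $v'$ in the metric with coefficients $g_\ell(x+\epsilon\,\cdot)$. Solving the geodesic equation order by order expands it in $\epsilon$, with polynomial coefficients and one power of $\epsilon$ per derivative. The same holds for $\psi(x+\epsilon\,\cdot)$. After substituting $z=x+\epsilon v'$, the integrals in (2.1) become series of Gaussian moments, with covariances proportional to $g_1^{-1}$, $g_2^{-1}$ and $(g_1+g_2)^{-1}$. The leading factors cancel in the quotient (A.1), and taking the logarithm gives (P).

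**Finiteness.** We use the Ritt–Raudenbush theorem [9, Chapter III]: in the ring of real differential polynomials in finitely many unknown functions of $d$ variables, every increasing chain of radical differential ideals is eventually constant.

Take $\psi$ and the entries of $g_1,g_2$ as unknowns. By (P), the coefficients of $\lambda_i$ with respect to $v$ become differential polynomials after multiplication by a power of $\det g_1\det g_2\det(g_1+g_2)$. Let $I_i$ be the radical differential ideal generated by those of $\lambda_1,\dots,\lambda_i$. This chain is constant from some index $i_0=i_0(d)$ on.

For given data and a given chart, the differential polynomials which vanish identically on the data form a radical differential ideal. If $n>i_0$, this ideal contains $I_{i_0}$, and hence every $I_i$. Then all $\lambda_i$ vanish, and $n=\infty$. ∎

## Appendix B. Proof of Proposition 3.2

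By (A.2), $n\ge3$ if and only if $\operatorname{ord}\beta_{-1}\ge5$ and $\operatorname{ord}\beta_0\ge3$. Also, $n\ge5$ implies $\operatorname{ord}\beta_0\ge5$. Let $\pi:T^*\mathcal M\to\mathcal M$ be the projection and let $e^V$ be the time-one flow of $V$. Each $V_\ell$ raises the degree in $\xi$ by one, so expansions of its flow in time are also expansions in $\xi$.

**The term $\beta_{-1}$.** At $z=z(x,y)$, the final covector of the $g_2$-geodesic from $x$ equals the initial covector of the $g_1$-geodesic to $y$. Hence

$$y\mapsto-\tfrac12\partial_x\Phi(x,y)\quad\text{is the local inverse of}\quad T_x^*\mathcal M\ni\xi\mapsto\pi e^{V_1}e^{V_2}\xi .$$

Likewise, $y\mapsto-\frac12\partial_x[\Phi(y,x)]$ inverts $\xi\mapsto\pi e^{V_2}e^{V_1}\xi$.

If $V_1E_2=0$, the flows commute. Then $\partial_x\beta_{-1}=0$, and so $\beta_{-1}=0$. Conversely, if $\operatorname{ord}\beta_{-1}\ge5$, the two maps agree up to $O(|\xi|^3)$. Composing with $f\in C^\infty(\mathcal M)$ and comparing the quadratic terms gives $[V_1,V_2]f=0$. The commutator is the Hamiltonian field of a nonzero multiple of the cubic form $V_1E_2$. Thus $\partial_\xi(V_1E_2)=0$, and $V_1E_2=0$.

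**The term $\beta_0$.** Assume now that the flows commute, so that $\Phi$ is symmetric. Put $S_\ell=d_\ell^2/2$, and let $\Theta_\ell(x,y)$ be the Jacobian of the $g_\ell$-exponential map at $x$, evaluated at $\exp_x^{-1}y$. Since $-\partial_xS_\ell=g_\ell(x)\exp_x^{-1}y$,

$$J_\ell(x,y):=\det(-\partial_x\partial_yS_\ell)=\frac{e^{(\psi-u_\ell)(x)+(\psi-u_\ell)(y)}}{\Theta_\ell(x,y)}.$$

In particular, $\Theta_\ell$ is symmetric. Let $S''$ be the Hessian of $S_2(x,\cdot)+S_1(\cdot,y)$ at $z=z(x,y)$. Differentiating the critical point equation gives the classical composition rule for Van Vleck determinants,

$$\det S''=\frac{J_2(x,z)J_1(z,y)}{J(x,y)},\qquad J=\det\left(-\tfrac12\partial_x\partial_y\Phi\right),$$

where $J$ is symmetric. The leading terms in Laplace's method are

$$k_2*k_1\sim(\pi\epsilon^2)^{d/2}e^{-\Phi/\epsilon^2}e^{\psi(z)}(\det S'')^{-1/2},\qquad D_\ell\sim(\pi\epsilon^2)^{d/2}e^{u_\ell}.$$

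So, up to a symmetric function of $(x,y)$,

$$2\gamma_0=(u_1+u_2)(z)-u_2(x)-u_1(y)+\log\Theta_2(x,z)+\log\Theta_1(z,y). \tag{B.1}$$

We parametrize a neighborhood of the diagonal by small covectors, setting

$$x=\pi e^{-(V_1+V_2)/2}\xi,\qquad y=\pi e^{(V_1+V_2)/2}\xi .$$

This preserves orders of vanishing, because $y-x=(g_1^{-1}+g_2^{-1})\xi+O(|\xi|^2)$. Since the flows commute, $z(x,y)=\pi e^{(V_2-V_1)/2}\xi$ and $z(y,x)=\pi e^{(V_1-V_2)/2}\xi$. Define

$$\vartheta_\ell(\xi)=\log\Theta_\ell\big(\pi e^{-V_\ell/2}\xi,\pi e^{V_\ell/2}\xi\big)=-\tfrac16R_\ell(\xi)+O(|\xi|^3),$$

$$\operatorname{sh}(V)F=\tfrac12\big(F\circ e^{V/2}-F\circ e^{-V/2}\big)\sim\big(\tfrac12V+\tfrac1{48}V^3+\cdots\big)F .$$

Anti-symmetrizing (B.1) gives the exact formula

$$\beta_0=\operatorname{sh}(V_2-V_1)(u_1+u_2)+\operatorname{sh}(V_1+V_2)(u_2-u_1)+\operatorname{sh}(V_2)\vartheta_1-\operatorname{sh}(V_1)\vartheta_2. \tag{B.2}$$

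Its linear term is $V_2u_2-V_1u_1$, which proves the first claim. Its cubic term is

$$\tfrac1{24}\big[(V_2^2+3V_1^2)V_2u_2-(V_1^2+3V_2^2)V_1u_1\big]+\tfrac1{12}(V_1R_2-V_2R_1).$$

When $V_1u_1=V_2u_2$, this is one twelfth of the left side of (3.2). ∎

## Appendix C. Proof of Proposition 4.1 and Corollary 4.2

The three listed cases follow from Proposition 3.4. In case 1, $\mathcal N''$ is a point. In case 2, $\mathcal N''$ is the simply connected model surface, where reflection in a midpoint interchanges two points. In case 3, the surface is locally a product of two lines. Those with $\kappa_i=1$ form $\mathcal N'$ and the others form $\mathcal N''$.

By Propositions 3.1 and 3.2, it remains to show that (3.1) and (3.2) imply one of these cases. Assume (3.1), and let $\mathcal U$ be the open set where $\kappa_1\ne\kappa_2$.

**Step 1: coordinates.** We recall the classical Liouville normal form [2]. Near a point of $\mathcal U$, take coordinates $(x,y)$ along the eigendirections, so that

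$$E_1=Pp_x^2+Qp_y^2,\qquad E_2=\kappa_1Pp_x^2+\kappa_2Qp_y^2 .$$

The four coefficients of the equation $V_1E_2=0$ give

$$\partial_x\kappa_1=\partial_y\kappa_2=0,\qquad\partial_x\big((\kappa_2-\kappa_1)Q\big)=\partial_y\big((\kappa_2-\kappa_1)P\big)=0.$$

After reparametrizing $x$ and $y$ separately,

$$g_1=|\kappa_2(x)-\kappa_1(y)|\,(dx^2+dy^2). \tag{C.1}$$

The second condition in (3.1) reads $\partial_xu_1=\kappa_1\partial_xu_2$ and $\partial_yu_1=\kappa_2\partial_yu_2$. Since $u_2-u_1=\frac12\log(\kappa_1\kappa_2)$, it becomes

$$(1-\kappa_1)\,\partial_xu_2=\frac{\kappa_2'}{2\kappa_2},\qquad(1-\kappa_2)\,\partial_yu_2=\frac{\kappa_1'}{2\kappa_1}. \tag{C.2}$$

**Step 2: the density forces a rotational symmetry.** Suppose that $\kappa_1'\kappa_2'\ne0$ on a rectangle. By (C.2), neither eigenvalue equals one there. Equating the mixed derivatives of $u_2$ gives

$$\frac{(1-\kappa_1(y))^2}{\kappa_1(y)}=\frac{(1-\kappa_2(x))^2}{\kappa_2(x)}.$$

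Both sides must be constant, which contradicts $\kappa_1'\kappa_2'\ne0$.

Now suppose that the eigenvalues are not both locally constant on $\mathcal U$. After relabeling, there is a rectangle on which $\kappa_2'\ne0$ and $\kappa_2\ne1$. On it, $\kappa_1$ is a constant $\kappa$, and $\kappa\ne1$ by (C.2). Put $f^2=|\kappa_2-\kappa|$, $dr=f\,dx$ and $\theta=y$. From now on, primes denote derivatives in $r$. We have $f'\ne0$ and, for a constant $c\ne0$,

$$g_1=dr^2+f^2d\theta^2,\qquad E_2=\kappa(E_1+cp_\theta^2).$$

Let $t=1+cf^2=\kappa_2/\kappa$, $h=f/\sqrt t$ and $w=\frac12\log t$. Then $g_2=\kappa^{-1}(dr^2+h^2d\theta^2)$, and (C.2) gives $u_1=\frac{\kappa}{1-\kappa}w$ up to a constant.

**Step 3: this symmetry is incompatible with (3.2).** On functions independent of $\theta$ we have $V_2=\kappa V_1$. Moreover,

$$R_1=-\frac{f''}fE_1,\qquad R_2=-\kappa^2\frac{h''}h(E_1+cp_\theta^2),$$

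$$V_1^2w=w''E_1+\Big(\frac{w'f'}{f^3}-\frac{w''}{f^2}\Big)p_\theta^2.$$

Hence the left side of (3.2) equals $\kappa V_1(aE_1+bp_\theta^2)=\kappa p_r(a'E_1+b'p_\theta^2)$, where

$$a=(1+\kappa)w''-\kappa\frac{h''}h+\frac{f''}f,\qquad b=(1+\kappa)\Big(\frac{w'f'}{f^3}-\frac{w''}{f^2}\Big)-\kappa c\,\frac{h''}h .$$

Thus (3.2) forces $a$ and $b$ to be constant.

Since $t'\ne0$, we may regard $Y=f'^2$ as a function of $t$. From $t'=2cff'$, $w'=cff'/t$ and $h'=f't^{-3/2}$, we find

$$\frac{f''}f=cY_t,\qquad\frac{h''}h=c\Big(\frac{Y_t}t-\frac{3Y}{t^2}\Big),$$

$$w''=c\Big(\frac{t-1}tY_t+\frac{2-t}{t^2}Y\Big),\qquad\frac{w'f'}{f^3}-\frac{w''}{f^2}=c^2\Big(\frac{2Y}{t^2}-\frac{Y_t}t\Big).$$

Substitution yields two linear equations with constant right sides:

$$(2+\kappa)Y_t-(1+\kappa)\frac Yt=\frac ac-\frac b{c^2},\qquad-(1+2\kappa)\frac{Y_t}t+(2+5\kappa)\frac Y{t^2}=\frac b{c^2}.$$

Solving each of them gives

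$$Y=C_1t+C_2t^{\frac{1+\kappa}{2+\kappa}}=C_3t^2+C_4t^{\frac{2+5\kappa}{1+2\kappa}}.$$

For $\kappa>0$,

$$\frac{1+\kappa}{2+\kappa}<1<2<\frac{2+5\kappa}{1+2\kappa}.$$

The four powers are therefore linearly independent on any interval, and $Y=0$. This contradicts $f'\ne0$. So under (3.2), both eigenvalues are locally constant on $\mathcal U$.

**Step 4: conclusion.** Suppose that the eigenvalues are locally constant on $\mathcal U$. The continuous function $(\kappa_1-\kappa_2)^2$ is a positive constant on each component of $\mathcal U$, so each component is closed. Hence $\mathcal U=\mathcal M$ or $\mathcal U=\emptyset$.

If $\mathcal U=\mathcal M$, then (C.1) and (C.2) give case 3. If $\mathcal U=\emptyset$, then $E_2=\kappa E_1$, and $V_1E_2=0$ makes $\kappa$ constant. In both situations $\phi$ is affine. If $\kappa=1$, we have case 1. Otherwise (3.1) makes the density uniform, and (3.2) becomes $(\kappa^2-\kappa)E_1V_1\mathcal K=0$, where $\mathcal K$ is the Gaussian curvature of $g_1$. This is case 2, and Proposition 4.1 is proved.

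**Proof of Corollary 4.2.** Suppose that $n\ge3$, so that (3.1) holds. The function $q=\operatorname{tr}\big[(g_2^{-1}g_1-I)^2\big]=(\kappa_1-1)^2+(\kappa_2-1)^2$ is smooth. On $\mathcal U$, (C.2) gives $|d\kappa_2|\le C|1-\kappa_1|$ and $|d\kappa_1|\le C|1-\kappa_2|$, and so $|dq|\le C'q$. In the interior of $\mathcal M\setminus\mathcal U$, the equation $V_1E_2=0$ gives $dq=0$. By continuity, $|dq|\le C'q$ everywhere. Gronwall's inequality shows that $\Omega_\alpha=\{q=0\}$ is empty or equal to $\mathcal M$.

If the first density is uniform, (3.1) makes $u_2$ constant. By (C.2) and Step 4, $\phi$ is then affine. Finally, $V_2u_2$ is proportional to $\alpha^2$, while $V_1u_1$ does not depend on $\alpha$. So if (3.1) holds for two values of $\alpha$, the first density is uniform and $\phi$ is affine. ∎

## Appendix D. Proof of the lower bound in Proposition 5.1

Let $p_0,\dots,p_m$ be the momenta of the circle actions, which are conserved by both geodesic flows. Since $E_2-E_1=(T^{-1}-1)p_m^2$, the flows commute. On the invariant set $\{p=0\}$ they coincide, and we write $V=V_1=V_2$ there. The densities are uniform, so (B.2) gives

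$$\beta_0=\operatorname{sh}(V)(\vartheta_1-\vartheta_2)\qquad\text{on }\{p=0\}. \tag{D.1}$$

By (A.2), it suffices to show that this function has a nonzero Taylor term of degree $4m+5$.

**The Jacobians.** Let $\mathbf T_1=I$ and $\mathbf T_2=\operatorname{diag}(1,\dots,1,T)$. In $\mathbb R^{m+1}$, put $c_0=e_0$ and $c_j=e_{j-1}+e_j$ for $j\geq1$, so that $d\tau=\sum_jc_j\omega_j$. A $g_\ell$-geodesic $\gamma:[0,1]\to\mathcal M$ with projections $x_j$ to $B_j$ satisfies

$$\tau(\dot\gamma)=\mathbf T_\ell^{-1}p,\qquad\langle\nabla_t\dot x_j,\,\cdot\,\rangle=(c_j\cdot p)\,\omega_j(\,\cdot\,,\dot x_j).$$

We linearize at a short geodesic with $p=0$, keeping the initial point fixed. Put $s_j=|\dot x_j|$, and let $\mathcal K_j$ be the curvature of $B_j$. Let $Z$ be the variation field and $\delta p$ the variation of $p$. Let $y_j$ be the component of $Z$ normal to $\dot x_j$ in $B_j$, with the sign chosen so that $\omega_j(Z,\dot\gamma)=s_jy_j$. Then

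$$\ddot y_j+s_j^2\mathcal K_jy_j=s_j\,c_j\cdot\delta p,\qquad\frac d{dt}\tau(Z)=\mathbf T_\ell^{-1}\delta p-\sum_js_jy_jc_j .$$

We take a Schur complement in the differential of the exponential map. It shows that $\Theta_\ell$ is the Jacobian $\Theta_B$ of the base, times the determinant of the map $\mathbf T_\ell^{-1}\delta p\mapsto\tau(Z(1))$ on variations with fixed endpoints in the base.

Let $L_j=-\partial_t^2-s_j^2\mathcal K_j$, with Dirichlet conditions on $[0,1]$. For such variations, $y_j=-s_j(c_j\cdot\delta p)L_j^{-1}1$. Therefore

$$\Theta_\ell=\Theta_B\,\det\mathbf T_\ell\,\det\Big(\mathbf T_\ell^{-1}+\sum_{j=0}^mw_jc_jc_j^{\top}\Big),\qquad w_j=s_j^2\int_0^1L_j^{-1}1\,dt .$$

We have $(-\partial_t^2)^{-1}1=t(1-t)/2$. This function has integral $1/12$, and its square has integral $1/120$. Hence, as functions of the covector $\xi$ at the midpoint,

$$w_j=\frac{s_j^2}{12}\quad(j\ge1),\qquad w_0=\frac{s_0^2}{12}+\frac{s_0^4\mathcal K_0}{120}+O(|\xi|^6).$$

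**Transmission along the chain.** Let $M_\ell=\mathbf T_\ell^{-1}+\sum_{j\ge1}w_jc_jc_j^\top$ and $\rho_\ell=(M_\ell^{-1})_{00}$. The speeds $s_j$, and hence $M_\ell$ and $\rho_\ell$, are constant along the flow. Up to a function which is constant along the flow,

$$\vartheta_1-\vartheta_2=\log\frac{1+w_0\rho_1}{1+w_0\rho_2}.$$

The derivative of the right side with respect to $w_0$ is $(\rho_1-\rho_2)(1+O(|\xi|^2))$.

The matrix $M_\ell$ is tridiagonal, with off-diagonal entries $w_1,\dots,w_m$. Thus $(M_\ell^{-1})_{0m}=(-1)^mw_1\cdots w_m/\det M_\ell$. Since $M_2-M_1=(T^{-1}-1)e_me_m^\top$, the resolvent identity gives

$$\rho_1-\rho_2=\frac{(T^{-1}-1)\,w_1^2\cdots w_m^2}{\det M_1\det M_2}=(1-T)\,w_1^2\cdots w_m^2\,\big(1+O(|\xi|^2)\big).$$

Applying the mean value theorem in $w_0$ to (D.1), we obtain

$$\beta_0=\frac{1-T}{240}\,s_0^4\,(V\mathcal K_0)\prod_{j=1}^m\Big(\frac{s_j^2}{12}\Big)^2+O(|\xi|^{4m+6}).$$

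The leading term has degree $4m+5$. It is nonzero because $T\ne1$ and $\mathcal K_0$ is not constant. Hence $n\le4m+5$. ∎

## Appendix E. Proof of the upper bound in Proposition 5.1

Here all the terms $\beta_j$ must be controlled. We do this by embedding (5.1) in a family and studying $\lambda_i$ as a polynomial in the parameters.

**A family of local models.** For $x_j\in\mathbb R^2$ and $\theta_j\in\mathbb R$, consider the metrics

$$g_\ell=h(x_0)+\sum_{j=1}^m|dx_j|^2+\sum_{j=0}^m(\mathbf T_\ell)_{jj}\,\big(d\theta_j+a_j\eta_j+b_j\eta_{j+1}\big)^2, \tag{E.1}$$

with the term $b_m\eta_{m+1}$ omitted and with $\nu=dV_{g_1}$. Here $\eta_j=\frac12x_j\wedge dx_j$ for $j\ge1$. The metric $h$ and the one-form $\eta_0$ in the variable $x_0$ are arbitrary, subject to

$$h=|dx_0|^2+O(|x_0|^2),\qquad\eta_0=\tfrac12x_0\wedge dx_0+O(|x_0|^3).$$

We call the $2m+1$ numbers $a_j,b_j$ *couplings*. The measure $\nu$ does not depend on them, and they label the edges of the path

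$$x_0\;\overset{a_0}{-}\;\theta_0\;\overset{b_0}{-}\;x_1\;\overset{a_1}{-}\;\theta_1\;-\;\cdots\;-\;x_m\;\overset{a_m}{-}\;\theta_m .$$

Near any of its points, (5.1) has the form (E.1) with all couplings equal to one. To see this, use normal coordinates on $B_0$ and the radial primitives of the area forms, and absorb exact forms into the $\theta_j$.

We call the Taylor coefficients of $h$ of degree at least two, and those of $\eta_0$ of degree at least three, *curvature parameters*. At the origin, the metrics do not depend on any parameter. Under the rescaling in (P), each coupling has weight one, a coefficient of $h$ of degree $s$ has weight $s$, and a coefficient of $\eta_0$ of degree $s$ has weight $s-1$. So $\lambda_i(0,v)$ is a polynomial in the parameters, homogeneous of weight $i$, and every curvature parameter has weight at least two.

We prove two claims:

* **(a)** $\lambda_i(0,v)$ vanishes when all curvature parameters vanish.
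* **(b)** $\lambda_i(0,v)$ is divisible by the square of each coupling.

Together they show that every monomial has weight at least $2+2(2m+1)=4m+4$. Hence $n\ge4m+4$, and since $n$ is odd, $n\ge4m+5$.

**Proof of (a).** Consider two metrics of the form

$$\sum_j|dx_j|^2+\sum_iT_i\Big(d\theta_i+\tfrac12\sum_jc_{ij}\,x_j\wedge dx_j\Big)^2, \tag{E.2}$$

with the same $c_{ij}$, possibly different $T_i$, and Lebesgue measure. These data are preserved by the transitive group of translations

$$x_j\mapsto x_j+x_j^0,\qquad\theta_i\mapsto\theta_i+\theta_i^0-\tfrac12\sum_jc_{ij}\,x_j^0\wedge x_j .$$

They are also preserved by any map which reflects each plane $x_j$ in a line through the origin and sends $\theta$ to $-\theta$. Given a point $(x^0,\theta^0)$, choose the reflections so that $x_j^0\mapsto-x_j^0$, and then translate by $(x^0,\theta^0)$. The composition interchanges this point and the origin. So the data (E.2) are weakly symmetric, and (a) follows from Proposition 3.4.

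**Proof of (b).** Let $t$ be one of the couplings, and fix the other parameters. At $t=0$ the path is cut, and the data split as $\mathcal N'\times\mathcal N''$. The factor $\mathcal N'$ contains $x_0$, and $g_1=g_2$ on it. The factor $\mathcal N''$ contains $\theta_m$ and has the form (E.2). By Proposition 3.4, $\lambda_i=0$ at $t=0$. It remains to show that $\partial_t\lambda_i=0$ there.

We restrict all integrals to a small fixed product neighborhood of the origin and evaluate at $(x,y)=(0,\epsilon v)$. The integrands are then smooth in $t$, and the expansions may be differentiated in $t$. We write $\equiv$ for equality up to errors which are smaller than every power of $\epsilon$.

The cut edge joins a coordinate $\theta$ on one factor, denoted by $\mathcal N^a$, to a one-form $\eta$ on the other, denoted by $\mathcal N^b$. The coupling replaces $d\theta$ by $d\theta+t\eta$. Let $\partial$ denote differentiation of a kernel in the $\theta$-coordinate of its second argument. Along a geodesic $(\gamma^a,\gamma^b)$ of the product, the momentum $g_\ell^a(\partial_\theta,\dot\gamma^a)$ is constant and equal to $\frac12\partial\big((d_\ell^a)^2\big)$. The first variation of the energy at $t=0$ therefore gives

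$$\partial_t\,d_\ell^2=\partial\big((d_\ell^a)^2\big)\int_{\gamma^b}\eta,\qquad\text{and so}\qquad\partial_tk_\ell=(\partial k_\ell^a)\,F_\ell,\quad F_\ell:=k_\ell^b\int_{\gamma^b}\eta .$$

The kernel $F_\ell$ depends only on $\eta$ and the data on $\mathcal N^b$.

The data on $\mathcal N^a$ are invariant under translations of $\theta$. Integration by parts gives $\partial_tD_\ell\equiv0$ and

$$(\partial k_2^a)*k_1^a\equiv k_2^a*(\partial k_1^a)\equiv\partial(k_2^a*k_1^a),$$

and the same with the indices exchanged. Moreover, $k_1*k_2\equiv k_2*k_1$ on each factor, by equality of the metrics on $\mathcal N'$ and by weak symmetry on $\mathcal N''$. Since $(k_2*k_1)(y,x)=(k_1*k_2)(x,y)$, we obtain at $t=0$

$$\partial_t\Lambda_\epsilon\equiv\frac{\partial(k_2^a*k_1^a)\cdot W}{k_2*k_1},\qquad W=F_2*k_1^b+k_2^b*F_1-F_1*k_2^b-k_1^b*F_2. \tag{E.3}$$

The denominator is comparable to a power of $\epsilon$, so it suffices to show that $W\equiv0$.

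If $\mathcal N^b=\mathcal N'$, then $k_1^b=k_2^b$ and $F_1=F_2$, and so $W=0$.

If $\mathcal N^b=\mathcal N''$, then $W$ does not depend on $\mathcal N^a$. We may therefore compute it after replacing $\mathcal N^a$ by the Euclidean line with coordinate $\theta$. The new data have the form (E.2) for every $t$, so all their coefficients $\lambda_i$ vanish, and $\partial_t\Lambda_\epsilon\equiv0$. Formula (E.3) holds for them as well. On the line, $\partial(k_2^a*k_1^a)(0,\epsilon)$ is a nonzero constant. Hence $W\equiv0$.

This proves (b). Together with Appendix D, it gives $n=4m+5$. ∎
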